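# Efficient Groupwise Predictor Envelope Estimation with Many Groups and Many Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The groupwise predictor envelope model links several multivariate regressions through one subspace that carries the material variation of the predictors. Its existing asymptotic theory requires a fixed number of groups, fixed group proportions, a fixed number of predictors, and a known envelope dimension. We remove these four restrictions simultaneously. Our estimator selects the dimension consistently and is asymptotically normal for any number of groups, with as few as two observations each, and for $p=o(n)$ predictors. Its asymptotic covariance for the envelope is explicit and attains the local asymptotic minimax bound. The known variance formula is recovered whenever the number of groups is $o(n)$. In general, a precision matrix in that formula must be replaced by the Fisher information of a normal mixture. No estimator of the envelope is uniformly consistent unless $p=o(n)$. An explicit example shows that, under our assumptions, the existing likelihood estimator can converge to the orthogonal complement of the envelope.

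## 1 Introduction

An envelope separates the variation that bears on a regression from the variation that does not, and discarding the latter can greatly reduce estimation error. The idea was developed for responses by Cook et al. (2010) and for predictors by Cook et al. (2013). Su and Cook (2013) and Park et al. (2017) let several populations share a response envelope.

Osumi et al. (2026) introduced the corresponding model for predictors. Their Theorem 1 gives the limiting normal distribution of the likelihood estimator when the number of groups $L$, the group proportions, and the number of predictors $p$ are fixed and the envelope dimension $q$ is known. Pooling matters most, however, when groups are numerous and small relative to $p$. Each group then brings incidental parameters in the sense of Neyman and Scott (1948), and that theorem does not apply.

Related models have been studied with many groups. Tripuraneni et al. (2021), Rui et al. (2023), and Cai et al. (2026) obtain rates for a subspace shared by many regressions. Agterberg (2026) treats estimation and inference for a subspace shared by noisy low-rank matrices. We know of no limit distribution or efficiency bound for the groupwise predictor envelope model with growing $L$ or $p$.

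This paper supplies both. First, we extend the conclusion of Theorem 1 of Osumi et al. (2026) to arbitrary group sizes, arbitrary $L$, $p=o(n)$, and unknown $q$. Second, we prove that the asymptotic variance and the rate for the envelope are optimal. Third, we determine exactly when the original variance formula remains attainable. These results need a new estimator, because the likelihood estimator can be inconsistent in this setting. Ours fits a single-group predictor envelope to the pooled predictors, using synthetic responses.

Several ingredients come from earlier work. Mixture information as a benchmark for incidental parameters appears in Bickel and Klaassen (1986); see also van der Vaart (1996). The synthetic responses use the integration-by-parts identity behind non-Gaussian component analysis (Blanchard et al., 2006), a problem for which Kawanabe and Theis (2006) used characteristic functions, as our pilot estimator does. Approximating a score in a growing linear space follows Chen and Bickel (2006), and cross-fitting is used as in Chernozhukov et al. (2018). For principal components, Koltchinskii and Lounici (2016) controlled perturbation remainders by Gaussian concentration, and Koltchinskii et al. (2020) removed bias with a vanishing fraction of the sample. We adapt both devices.

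Section 2 recalls the model and the existing theorem. Section 3 gives the assumptions, the estimator, and its properties. Section 4 works out a numerical example, and Section 5 discusses limitations. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The matrix $\iota=(I_q,0)^\top\in\mathbb R^{(q+r)\times q}$ selects the first $q$ coordinates. Identity and zero matrices have the size required by the context.

## 2 Preliminaries

Section 2.1 states the model and the known result. Section 2.2 removes the group means and introduces coordinates for subspaces.

### 2.1 Groupwise Predictor Envelope Model

Group $\ell=1,\dots,L$ contains $n_\ell$ observations of $X\in\mathbb R^p$ and $Y\in\mathbb R^r$, and $n=\sum_\ell n_\ell$. All observations are independent. In group $\ell$,

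$$
Y=\mu_\ell+\eta_\ell^\top\Phi^\top(X-\mu_{X,\ell})+\varepsilon,\qquad
X\sim N_p\bigl(\mu_{X,\ell},\ \Phi\Delta_\ell\Phi^\top+\Phi_0\Delta_0\Phi_0^\top\bigr),
\tag{2.1}
$$

where $\varepsilon\sim N_r(0,\Sigma_\ell)$ is independent of $X$. The matrix $(\Phi,\Phi_0)$ is orthogonal, and $\Phi$ has $q$ columns, $1\le q<p$. The envelope is $\mathcal E=\operatorname{span}(\Phi)$, and the coefficient matrix is $\beta_\ell=\eta_\ell^\top\Phi^\top$.

Let $f_\ell=n_\ell/n$. The likelihood estimator of $\mathcal E$ minimizes

$$
\sum_\ell f_\ell\log|G^\top S_{X|Y,\ell}G|+\log\Bigl|G^\top\Bigl(\sum_\ell f_\ell S_{X,\ell}\Bigr)^{-1}G\Bigr|
\tag{2.2}
$$

over $G^\top G=I_q$. Here $S_{X,\ell}$ and $S_{X|Y,\ell}$ are the sample covariance of $X$ and its residual covariance given $Y$ in group $\ell$, both with divisor $n_\ell$.

For fixed $L,p,f_\ell$ and known $q$, Theorem 1 of Osumi et al. (2026) states that the resulting $\sqrt n\operatorname{vec}(\widehat\beta_\ell-\beta_\ell)$ is asymptotically centered normal with covariance

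$$
f_\ell^{-1}\Phi\Delta_\ell^{-1}\Phi^\top\otimes\Sigma_\ell+(\Phi_0\otimes\eta_\ell^\top)M^\dagger(\Phi_0^\top\otimes\eta_\ell),
\tag{2.3}
$$

where $\dagger$ denotes the Moore–Penrose inverse and

$$
M=\sum_\ell f_\ell\bigl\{\Delta_0\otimes(\Delta_\ell^{-1}+\eta_\ell\Sigma_\ell^{-1}\eta_\ell^\top)+\Delta_0^{-1}\otimes\Delta_\ell-2I\bigr\}.
\tag{2.4}
$$

### 2.2 Contrasts and Coordinates

Assume $n_\ell\ge2$. Put $m_\ell=n_\ell-1$ and $N=\sum_\ell m_\ell=n-L$, so that $n/2\le N\le n$.

Applying $m_\ell$ orthonormal contrasts to group $\ell$ gives $m_\ell$ independent normal rows with mean zero and the original covariance. From now on, data matrices consist of these rows. For such a matrix $(X,Y)$, write

$$
U=X\Phi,\qquad V=X\Phi_0,\qquad Z=(U,Y).
$$

The rows of $V$ are $N(0,\Delta_0)$ and independent of $Z$. In group $\ell$, the rows of $Z$ have covariance

$$
\Gamma_\ell=\begin{pmatrix}\Delta_\ell&\Delta_\ell\eta_\ell\\ \eta_\ell^\top\Delta_\ell&\eta_\ell^\top\Delta_\ell\eta_\ell+\Sigma_\ell\end{pmatrix},
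\qquad\text{and}\qquad
\iota^\top\Gamma_\ell^{-1}\iota=\Delta_\ell^{-1}+\eta_\ell\Sigma_\ell^{-1}\eta_\ell^\top .
$$

We call $A\in\mathbb R^{(p-q)\times q}$ the *coordinate* of the subspace $\operatorname{span}(\Phi+\Phi_0A)$. The norm $\|A\|$ is the tangent of the largest principal angle between that subspace and $\mathcal E$.

## 3 Proposed Method

We set up the asymptotic framework in Section 3.1, construct the estimator in Section 3.2, and state the results in Section 3.3.

### 3.1 Model formulation

Consider a sequence of models (2.1) with $n\to\infty$. Only $q$ and $r$ are fixed. Every other dimension and parameter may depend on $n$, and the group parameters are nonrandom.

Fix $\kappa>1$, and let $\Theta$ be the set of symmetric matrices of order $q+r$ with eigenvalues in $[\kappa^{-1},\kappa]$. The role of the group proportions is taken by the *design measure*

$$
\Pi_n=\sum_\ell\frac{m_\ell}{N}\,\delta_{(m_\ell,\Gamma_\ell)}
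$$

on the compact space $\{1,2,\dots,\infty\}\times\Theta$. We assume:

- **(A1)** The eigenvalues of $\Delta_0$ and of every $\Gamma_\ell$ lie in $[\kappa^{-1},\kappa]$.
- **(A2)** $\Pi_n$ converges weakly to a measure $\Pi$.
- **(A3)** There are no $v\ne0$ and $\lambda$ such that $\Gamma\iota v=\lambda\iota v$ for $\Pi$-almost every $\Gamma$.
- **(A4)** $p/n\to0$.

By compactness, (A2) always holds along a subsequence. Condition (A3) says that $q$ is minimal in the limit. A direction violating it has the same variance in all groups and is unrelated to $Y$ and to the other predictors, so it can be moved into $\Phi_0$. All four conditions hold in the setting of Osumi et al. (2026), where $\mathcal E$ is the smallest common reducing subspace containing every $\operatorname{span}(\beta_\ell^\top)$. There $\Pi=\sum_\ell f_\ell\delta_{(\infty,\Gamma_\ell)}$.

Let $\pi_m=\Pi(\{m\}\times\Theta)$. For finite $m$ with $\pi_m>0$, let $\Pi_m$ be the conditional law of $\Gamma$ given $m$. Draw $\Gamma\sim\Pi_m$, and then draw $Z=(U,Y)$ with $m$ independent $N(0,\Gamma)$ rows. Denote the marginal density of $Z$ by $g_m$, and set

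$$
\psi_m(Z)=-\nabla_U\log g_m(Z)=Z\,\mathbb E(\Gamma^{-1}\mid Z)\,\iota,
\qquad
J_m=m^{-1}\mathbb E(\psi_m^\top\psi_m).
\tag{3.1}
$$

Define

$$
\bar\Delta=\int\iota^\top\Gamma\iota\,d\Pi,\qquad
J=\sum_{m<\infty}\pi_mJ_m+\int_{m=\infty}\iota^\top\Gamma^{-1}\iota\,d\Pi ,
$$

$$
M_*=\Delta_0\otimes J+\Delta_0^{-1}\otimes\bar\Delta-2I .
\tag{3.2}
$$

The direct extension of (2.4), which we again call $M$, is obtained from (3.2) by replacing $J$ with $J_0=\int\iota^\top\Gamma^{-1}\iota\,d\Pi$.

### 3.2 Estimation

Put $\gamma=p/N$ and $k=\lceil\log(1/\gamma)\rceil$. The procedure does not use $q$, $\kappa$, or $\Pi$.

**Step 1: splitting.** A group with $m_\ell<2k$ forms one block. Each larger group is cut into blocks whose sizes lie in $[k,2k)$. Independently assign each block to fold $0$ with probability $\sqrt\gamma$, and otherwise to fold $1$ or $2$ with equal probability. Let $N_s$ be the number of rows in fold $s$.

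**Step 2: pilot and dimension.** Let $w_i\in\mathbb R^{p+r}$ be the rows of $(X,Y)$ in fold $0$. Let $S=N_0^{-1}\sum_iw_iw_i^\top$, with blocks $S_X$ and $S_{XY}$, and put

$$
\widehat\chi(t)=e^{t^\top St/2}\,N_0^{-1}\sum_i\cos(t^\top w_i).
$$

For an orthogonal projection $P$ on $\mathbb R^p$, with $Q=I-P$, define

$$
\widehat{\mathcal D}(P)=\|QS_XP\|+\|QS_{XY}\|+\sup_{\|t\|,\|v\|\le1}\bigl|\widehat\chi\{t+(Qv,0)\}-\widehat\chi(t)\bigr| .
$$

Choose $P$ of smallest rank with $\widehat{\mathcal D}(P)\le\gamma^{1/5}$; the identity always qualifies. Let $\widehat q$ be its rank and $\widetilde G$ an orthonormal basis of its range.

**Step 3: synthetic responses.** A *feature* $\phi$ maps an $m\times(\widehat q+r)$ matrix $Z=(U,Y)$ to a vector in $\mathbb R^m$, for each $m$. Write

$$
\operatorname{div}\phi=\sum_{i=1}^m\partial\phi_i/\partial u_i\in\mathbb R^{\widehat q},
$$

where $u_i$ is the $i$th row of $U$. We use $\widehat q+k$ features. The first $\widehat q$ are the first $\widehat q$ columns of

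$$
mZ(Z^\top Z+I)^{-1}.
\tag{3.3}
$$

The others are the first $k$ members of a fixed enumeration of the countable family

$$
\frac{e_i\cos\langle t,Z\rangle}{1+\|t\|_F^2},\qquad
\frac{e_i\sin\langle t,Z\rangle}{1+\|t\|_F^2},\qquad
m\ge1,\quad 1\le i\le m,\quad t\in\mathbb Q^{m\times(\widehat q+r)} .
\tag{3.4}
$$

Here $e_i$ is a coordinate vector of $\mathbb R^m$, and each member is zero on matrices with a different number of rows.

In fold $s\in\{1,2\}$, let $\widetilde U=X\widetilde G$, and let $\widetilde Z_b$ be the part of $(\widetilde U,Y)$ in block $b$. For each feature, stack the vectors $\phi(\widetilde Z_b)$ into $\widetilde\phi\in\mathbb R^{N_s}$ and form

$$
T_\phi=\widetilde\phi-\widetilde U\,\widetilde d_\phi,\qquad
\widetilde d_\phi=N_s^{-1}\sum_b\operatorname{div}\phi(\widetilde Z_b).
\tag{3.5}
$$

Let $T$ be the matrix with these columns.

**Step 4: envelope.** In fold $s\in\{1,2\}$, put

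$$
\mathcal H=T(T^\top T+k^{-1}N_sI)^{-1}T^\top,\qquad
S_X=X^\top X/N_s,\qquad S_{X|T}=X^\top(I-\mathcal H)X/N_s .
$$

Let $\widehat G_s$ minimize the single-group objective

$$
\log|G^\top S_{X|T}G|+\log|G^\top S_X^{-1}G|
\tag{3.6}
$$

over $G^\top G=I_{\widehat q}$. Set

$$
\bar G_s=\widehat G_s(\widetilde G^\top\widehat G_s)^{-1},\qquad
\bar G=(\bar G_1+\bar G_2)/2,\qquad
\widehat{\mathcal E}=\operatorname{span}(\bar G).
$$

**Step 5: coefficients.** Let $(X_\ell,Y_\ell)$ consist of the rows of group $\ell$ in folds $1$ and $2$, and let $\widetilde U_\ell=X_\ell\widetilde G$. Form $\widehat U_\ell$ by multiplying each row of $X_\ell$ in fold $s$ by $\bar G_{3-s}$. Define

$$
\widehat\beta_\ell^\top=\bar G\,(\widetilde U_\ell^\top\widehat U_\ell)^{-1}\widetilde U_\ell^\top Y_\ell .
\tag{3.7}
$$

All choices are made measurably. If a step is undefined, the estimators it affects are given arbitrary values.

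The correction in (3.5) makes every synthetic response approximately orthogonal to the score (3.1). Regressing $U$ on sufficiently many of them leaves a residual with covariance close to $J^{-1}$. Thus (3.6) uses the mixture information without estimating a mixing distribution. In (3.7), the pilot acts as an instrument, which avoids the quadratic error of order $p/N$ that arises from regressing on estimated directions.

### 3.3 Theoretical properties

We first give the limit distributions and then the lower bounds. Let $\widehat A$ be the coordinate of $\widehat{\mathcal E}$. For $B\in\mathbb R^{(p-q)\times q}$, put

$$
\sigma^2(B)=\operatorname{vec}(B^\top)^\top M_*^{-1}\operatorname{vec}(B^\top).
$$

**Theorem 1 (Asymptotic distribution of the envelope estimator).** *Suppose that (A1)–(A4) hold. Then the eigenvalues of $M_*$ are bounded away from zero and infinity,*

$$
\Pr(\widehat q=q)\to1,\qquad \|\widehat A\|=O_p\bigl(\sqrt{p/N}\bigr),
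$$

*and, for every nonrandom sequence $B$ with $\|B\|_F=1$,*

$$
\sqrt N\,\langle B,\widehat A\rangle/\sigma(B)\xrightarrow{d}N(0,1).
\tag{3.8}
$$

**Theorem 2 (Asymptotic distribution of the coefficient estimator).** *Suppose that (A1)–(A4) hold, and let $\ell=\ell(n)$ be any group with $m_\ell\ge q$. Let $\widehat\eta_{\ell,\mathrm{or}}$ be the least squares estimator of $\eta_\ell$ when $\Phi$ is known. Then*

$$
\widehat\beta_\ell\Phi=\widehat\eta_{\ell,\mathrm{or}}^\top+o_p(m_\ell^{-1/2}),\qquad
\widehat\beta_\ell\Phi_0=\widehat\beta_\ell\Phi\widehat A^\top ,
\tag{3.9}
$$

*the second identity holding with probability tending to one. The statistic (3.8) is asymptotically independent of $\sqrt{m_\ell}(\widehat\eta_{\ell,\mathrm{or}}-\eta_\ell)$.*

*If $m_\ell\to\infty$, at any rate, then every nonrandom sequence of unit vectors $a\in\mathbb R^{rp}$ satisfies*

$$
\sqrt N\,a^\top\operatorname{vec}(\widehat\beta_\ell-\beta_\ell)=(a^\top\mathcal V_\ell a)^{1/2}\zeta_n+o_p(1),\qquad \zeta_n\xrightarrow{d}N(0,1),
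$$

*where*

$$
\mathcal V_\ell=\frac N{m_\ell}\,\Phi\Delta_\ell^{-1}\Phi^\top\otimes\Sigma_\ell+(\Phi_0\otimes\eta_\ell^\top)M_*^{-1}(\Phi_0^\top\otimes\eta_\ell).
\tag{3.10}
$$

For fixed $L$, $p$, and $f_\ell$, we have $M_*=M$ and $N/n\to1$. Theorem 2 then gives exactly the limit distribution of Osumi et al. (2026), with covariance (2.3).

For the lower bound, fix a metric for weak convergence. Let $\mathcal N_n(\bar h,\epsilon)$ consist of the models (2.1) that satisfy (A1), have the same dimensions, group sizes, and $\Delta_0$ as the given model, and meet two further conditions:

- their orthogonal matrix is within $\bar h/\sqrt N$ of $(\Phi,\Phi_0)$ in Frobenius norm;
- their design measure is within $\epsilon$ of $\Pi$.

The means are unrestricted. Write $A'$ for the coordinate of the envelope of such a model.

**Theorem 3 (Optimality).**

*(a) Suppose that (A1)–(A4) hold and $\|B\|_F=1$. Let $w\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For every sequence of estimators $t_n$,*

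$$
\lim_{\bar h\to\infty}\lim_{\epsilon\to0}\liminf_{n\to\infty}\ \sup_{\mathcal N_n(\bar h,\epsilon)}
\mathbb E\,w\!\left(\frac{\sqrt N\{t_n-\langle B,A'\rangle\}}{\sigma(B)}\right)\ge\mathbb E\,w(\zeta),
\qquad\zeta\sim N(0,1).
$$

*Equality holds for $t_n=\langle B,\widehat A\rangle$, also with $\limsup$ in place of $\liminf$.*

*(b) There is $c=c(q,r,\kappa)>0$ with the following property. For any $p>q$, any group sizes, and any $\Delta_0,\Gamma_1,\dots,\Gamma_L$ satisfying (A1), every estimator $\widehat P$ obeys*

$$
\sup_{(\Phi,\Phi_0)}\Pr\Bigl\{\|\widehat P-\Phi\Phi^\top\|\ge c\min\bigl(1,\sqrt{p/N}\bigr)\Bigr\}\ge\frac14 .
$$

Hence the rate in Theorem 1 is optimal, and (A4) is necessary for uniformly consistent estimation of the envelope. The next result locates the boundary of the original variance formula.

**Corollary 1 (Range of the fixed-group formula).** *Under (A1)–(A4),*

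$$
M-M_*=\Delta_0\otimes(J_0-J)\succeq0 .
$$

*Equality holds if and only if $\Gamma^{-1}\iota$ is $\Pi_m$-almost surely constant for every finite $m$ with $\pi_m>0$. In particular, $M_*=M$ whenever $L=o(n)$. If $L/n$ has a positive limit, the same group sizes admit parameters satisfying (A1)–(A3) for which $J\ne J_0$. For those parameters, no estimator attains $M^{-1}$ for all $B$ in the sense of Theorem 3(a).*

## 4 Numerical Example

Criterion (2.2) breaks down as soon as one group has $r+1\le n_\ell\le p+r$. Its matrix $S_{X|Y,\ell}$ is then singular, and the criterion equals $-\infty$ on every subspace containing one of its null vectors. The following example, computed exactly, shows that nonsingularity does not rescue it.

**Proposition 1 (Inconsistency of the likelihood estimator).** *Let $p=2$, $q=r=1$, and $\Delta_0=52/7$, with $\eta_\ell=1/50$ and $\Sigma_\ell=1$ in every group. Place half of the observations in groups of size four with $\Delta_\ell=8$, and the other half in one group with $\Delta_\ell=7$. Then (A1)–(A4) hold, but the subspace minimizing (2.2) converges in probability to $\mathcal E^\perp$.*

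The cause is a mismatch of weights. The first term of (2.2) weights a group by $n_\ell$, whereas the mean of the pooled covariance weights it by $n_\ell-1$. By Theorems 1 and 3, the proposed estimator is $\sqrt n$-consistent and efficient in this example.

## 5 Conclusion

We have shown that a common predictor envelope of unknown dimension can be estimated efficiently for any configuration of group sizes, provided $p=o(n)$. The fixed-group variance formula remains attainable throughout $L=o(n)$, and (3.2) gives its sharp replacement beyond that range.

The results retain the normality and the common $\Delta_0$ of the original model, and they keep $q$ and $r$ fixed. The tuning constants were chosen for the proofs, and we have not studied finite-sample performance. Steps 2 and 4 are nonconvex, and we make no claim about their computational cost.

## References

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

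Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Advances in Applied Mathematics*, 7, 55–69.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *Journal of Machine Learning Research*, 7, 247–282.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T., Chakraborty, A., and Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *Annals of Statistics*, 34, 2825–2855.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, C1–C68.

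Cook, R. D., Helland, I. S., and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B*, 75, 851–877.

Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica*, 20, 927–1010.

Kawanabe, M. and Theis, F. J. (2006). Estimating non-Gaussian subspaces by characteristic functions. In *Independent Component Analysis and Blind Signal Separation*. Springer.

Koltchinskii, V., Löffler, M., and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *Annals of Statistics*, 48, 464–490.

Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 1976–2013.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

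Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

Osumi, S., Okazaki, A., and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371.

Park, Y., Su, Z., and Zhu, H. (2017). Groupwise envelope models for imaging genetic analysis. *Biometrics*, 73, 1243–1253.

Rui, M., Horel, T., and Dahleh, M. (2023). Estimation of models with limited data by leveraging shared structure. arXiv:2310.02864.

Su, Z. and Cook, R. D. (2013). Estimation of multivariate means with heteroscedastic errors using envelope models. *Statistica Sinica*, 23, 213–230.

Tripuraneni, N., Jin, C., and Jordan, M. (2021). Provable meta-learning of linear representations. In *International Conference on Machine Learning*, 10434–10443.

van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Annals of Statistics*, 24, 862–878.

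van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

# Appendix

Positive constants $c,C$ depend only on $q,r,\kappa,\Pi$ and may change between occurrences. Put $\delta=\gamma^{1/20}$. For every fixed $C$, both $k^C\delta$ and $k^C/\sqrt N$ tend to zero. We use three standard facts.

- **(F1)** If $\Xi$ is an $N\times p$ standard normal matrix with $p\le N$, then $\|\Xi^\top\Xi/N-I\|=O_p(\sqrt{p/N})$ (Vershynin, 2018, Theorem 4.6.1).
- **(F2)** If $h$ is 1-Lipschitz, $h(0)=0$, and the $\epsilon_i$ are independent random signs, then $\mathbb E\sup_x|\sum_i\epsilon_ih(x_i)|\le2\,\mathbb E\sup_x|\sum_i\epsilon_ix_i|$ over any bounded set of vectors $x$ (Ledoux and Talagrand, 1991, Theorem 4.12).
- **(F3)** A $\lambda$-Lipschitz function of a standard normal vector has variance at most $\lambda^2$ (Boucheron et al., 2013, Section 3.7).

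## A Identification and the pilot estimator

Let $\bar\Gamma=\int\Gamma\,d\Pi$, with upper right block $\bar\Gamma_{UY}$. Define

$$
K_1=\bar\Gamma_{UY}\bar\Gamma_{UY}^\top+\int\iota^\top(\Gamma-\bar\Gamma)^2\iota\,d\Pi,\qquad
K_2=\bar\Delta-J^{-1}.
$$

**Lemma 1.** *We have $\bar\Delta^{-1}\preceq J\preceq J_0\preceq\kappa I$. Neither $K_1$ nor $K_2$ annihilates an eigenvector of $\bar\Delta$.*

*Proof.* The conditional expectation in (3.1) gives

$$
J_0-J=\sum_{m<\infty}\frac{\pi_m}{m}\,\mathbb E\bigl\{(Z\Gamma^{-1}\iota-\psi_m)^\top(Z\Gamma^{-1}\iota-\psi_m)\bigr\}\succeq0 .
\tag{A.1}
$$

Integration by parts gives $\mathbb E(U^\top\psi_m)=mI$. Therefore

$$
v^\top(J-\bar\Delta^{-1})v=\sum_{m<\infty}\frac{\pi_m}{m}\mathbb E\|\psi_mv-U\bar\Delta^{-1}v\|^2
+\int_{m=\infty}\|\Gamma^{-1/2}\iota v-\Gamma^{1/2}\iota\bar\Delta^{-1}v\|^2d\Pi .
\tag{A.2}
$$

Together with (A1), these identities prove the inequalities.

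Let $\bar\Delta v=\lambda v$ with $\|v\|=1$, and put $u=\iota v$. If $K_1v=0$, then $\Gamma u=\bar\Gamma u=\lambda u$ almost surely, contrary to (A3).

If $K_2v=0$, then (A.2) vanishes. On $\{m=\infty\}$ this gives $\Gamma u=\lambda u$ almost surely. For finite $m$ with $\pi_m>0$, it gives $\psi_mv=Uv/\lambda$ everywhere, by continuity. Integrating this differential equation shows that, for a row $z$ drawn under $g_m$, the variable $u^\top z$ is $N(0,\lambda)$ and independent of $(I-uu^\top)z$.

Its second and fourth moments give $\mathbb E(u^\top\Gamma u)=\lambda$ and $\mathbb E(u^\top\Gamma u)^2=\lambda^2$. Hence $u^\top\Gamma u=\lambda$ almost surely. For $t\perp u$, independence now gives

$$
\lambda\,\mathbb E(t^\top\Gamma t)=\mathbb E\{(u^\top z)^2(t^\top z)^2\}=\lambda\,\mathbb E(t^\top\Gamma t)+2\,\mathbb E(t^\top\Gamma u)^2 .
$$

Thus $\Gamma u=\lambda u$ almost surely under each $\Pi_m$ as well, again contrary to (A3). ∎

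The next lemma is a quantitative form of the Krylov description of envelopes (see Cook et al., 2013).

**Lemma 2.** *Let $\Delta$ be symmetric and $K\succeq0$. Suppose that $(\Delta,K)$ lies in a sufficiently small fixed neighborhood of $(\bar\Delta,K_1)$ or $(\bar\Delta,K_2)$. Put $\Sigma=\Phi\Delta\Phi^\top+\Phi_0\Delta_0\Phi_0^\top$. Then every orthogonal projection $P$, with $Q=I-P$, satisfies*

$$
\|Q\Phi\|\le C\bigl(\|Q\Sigma P\|+\|Q\Phi K^{1/2}\|\bigr).
$$

*Proof.* For $i=1,2$, the null space of $\sum_{j=0}^{q-1}\bar\Delta^jK_i\bar\Delta^j$ is contained in that of $K_i$. It is $\bar\Delta$-invariant by the Cayley–Hamilton theorem, so Lemma 1 shows that it is zero. By continuity, $\mathcal K=(K^{1/2},\Delta K^{1/2},\dots,\Delta^{q-1}K^{1/2})$ satisfies $\mathcal K\mathcal K^\top\succeq cI$. Hence $\|Q\Phi\|\le C\|Q\Phi\mathcal K\|$.

Now $\Phi\Delta^j=\Sigma^j\Phi$, and

$$
Q\Sigma^{j+1}\Phi K^{1/2}=(Q\Sigma P)\Sigma^j\Phi K^{1/2}+Q\Sigma\,(Q\Sigma^j\Phi K^{1/2}).
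$$

Induction on $j$ bounds each block of $Q\Phi\mathcal K$ as required. ∎

**Lemma 3.** *In probability, $N_0/(N\sqrt\gamma)\to1$, $N_s/N\to1/2$ for $s=1,2$, and the design measure formed from the blocks of each fold converges to $\Pi$. With probability tending to one, $\widehat q=q$ and $\|\widetilde G-\Phi O\|\le C\delta$ for some orthogonal $O$.*

*Proof.* Let $h$ be continuous on $\{1,\dots,\infty\}\times\Theta$. Cutting groups only replaces sizes of at least $2k$ by sizes of at least $k$. By uniform continuity, it changes $\int h\,d\Pi_n$ by $o(1)$.

If a fold has assignment probability $\alpha$, the sum $(\alpha N)^{-1}\sum_b m_bh(m_b,\Gamma_b)$ over its blocks has mean $\int h\,d\Pi+o(1)$ and variance $O\{k/(\alpha N)\}=o(1)$. This proves the first assertion.

Condition on the assignment. Let $\bar\Sigma$ be the average covariance of the pilot rows, put $D_i=\operatorname{cov}(w_i)-\bar\Sigma$, and write "ave" for the average over these rows. Define $\mathcal D$ like $\widehat{\mathcal D}$, with $\bar\Sigma$ in place of $S$ and

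$$
\chi(t)=\operatorname{ave}\exp(-t^\top D_it/2)
$$

in place of $\widehat\chi$.

We have $\|S-\bar\Sigma\|=O_p(\sqrt{p/N_0})$. This follows from (F1) for the $V^\top V$ block and from second moments in Frobenius norm for the other blocks. Symmetrization and (F2), with $h=\cos-1$, give

$$
\mathbb E\sup_{\|t\|\le2}\bigl|\operatorname{ave}\{\cos(t^\top w_i)-\mathbb E\cos(t^\top w_i)\}\bigr|
\le8\,\mathbb E\|\operatorname{ave}\epsilon_iw_i\|\le C\sqrt{p/N_0}.
$$

Thus $\sup_P|\widehat{\mathcal D}(P)-\mathcal D(P)|=O_p(\gamma^{1/4})$.

Every $D_i$ vanishes on $\mathcal E^\perp\times\{0\}$, and (2.1) gives $\mathcal D(\Phi\Phi^\top)=0$. With probability tending to one, therefore, $\widehat q\le q$ and the selected $P$ has $x:=\mathcal D(P)\le2\gamma^{1/5}$.

Take a unit vector $v$ in the range of $Q$, and put $u=(v,0)$. The $D_i$ are bounded and average to zero, so

$$
x\ge\chi(u)-1\ge c\operatorname{ave}(u^\top D_iu)^2 .
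$$

For $\|t\|\le1$,

$$
\begin{aligned}
2x&\ge\chi(t+u)+\chi(t-u)-2\chi(t)\\
&=2\operatorname{ave}e^{-t^\top D_it/2}\bigl\{e^{-u^\top D_iu/2}\cosh(t^\top D_iu)-1\bigr\}\\
&\ge c\operatorname{ave}(t^\top D_iu)^2-C\operatorname{ave}|u^\top D_iu| .
\end{aligned}
$$

Summing over the $q+r$ vectors $t$ of an orthonormal basis of $\mathcal E\times\mathbb R^r$ gives $\operatorname{ave}\|D_iu\|^2\le C\sqrt x$.

Let $K$ be $K_1$ computed from the design measure of fold $0$. Then

$$
v^\top\Phi K\Phi^\top v=\|\bar\Sigma_{YX}v\|^2+\operatorname{ave}\|D_iu\|^2\le C\sqrt x .
$$

Lemma 2 yields $\|Q\Phi\|\le Cx^{1/4}\le C\delta$. This is eventually less than one, which forces $\widehat q\ge q$. Aligning the principal vectors of the two subspaces gives $O$. ∎

## B Proof of Theorem 1

### B.1 Expansion of the envelope objective

Work in the basis $(\Phi,\Phi_0)$. A subscript $01$ denotes the lower left block of a $p\times p$ matrix. For $q\times q$ matrices $\Delta$ and $\Omega$, define

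$$
\mathcal M(A)=\Delta_0A\Omega^{-1}+\Delta_0^{-1}A\Delta-2A .
$$

Let $\mathcal M_*$ be this operator at $(\Delta,\Omega)=(\bar\Delta,J^{-1})$. Its matrix acting on $\operatorname{vec}(A^\top)$ is $M_*$.

For a pair $E=(E^{(1)},E^{(2)})$ of symmetric matrices, let $\|E\|$ be the larger of their norms. Put $S_1=\operatorname{diag}(\Omega,\Delta_0)$, $S_2=\operatorname{diag}(\Delta,\Delta_0)$, and

$$
F_E(G)=\log|G^\top(S_1+E^{(1)})G|+\log|G^\top(S_2+E^{(2)})^{-1}G|,\qquad G^\top G=I_q .
$$

**Lemma 4.** *There is $\rho_0>0$, independent of $p$, such that the following holds whenever $\Omega\preceq\Delta$ are symmetric and within $\rho_0$ of $J^{-1}$ and $\bar\Delta$, respectively. The eigenvalues of $\mathcal M$ lie in $[c,C]$. For $\|E\|\le\rho_0$, the subspace minimizing $F_E$ is unique and has coordinate*

$$
\mathcal A(E)=\mathcal M^{-1}\bigl(\Delta_0^{-1}E^{(2)}_{01}-E^{(1)}_{01}\Omega^{-1}\bigr)+\mathcal R(E).
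\tag{B.1}
$$

*Here $\mathcal R(0)=0$, and $\mathcal R$ is $C\rho$-Lipschitz on $\{\|E\|\le\rho\}$ for $\rho\le\rho_0$. It changes sign when the off-diagonal blocks of both matrices in $E$ change sign.*

*Proof.* Let $G_0$ complete $G$ to an orthogonal matrix. Since $|G^\top S_2^{-1}G|=|G_0^\top S_2G_0|/|S_2|$,

$$
F_0(G)-F_0(\Phi)=\log\frac{|G^\top S_1G|\,|G_0^\top S_1G_0|}{|S_1|}+\log\frac{|G_0^\top S_2G_0|}{|G_0^\top S_1G_0|}.
$$

The first term is $-\sum_j\log(1-\varrho_j^2)$, where the $\varrho_j$ are the canonical correlations between the two subspaces under $S_1$. It is therefore at least $c\|G_0^\top S_1G\|^2$. By concavity of $\log|\cdot|$, the second term is at least

$$
\operatorname{tr}\{(G_0^\top S_2G_0)^{-1}G_0^\top(S_2-S_1)G_0\}\ge c\|G_0^\top\Phi(\Delta-\Omega)^{1/2}\|^2 .
$$

Also, $\|G_0^\top S_2G\|\le\|G_0^\top S_1G\|+C\|G_0^\top\Phi(\Delta-\Omega)^{1/2}\|$. Lemma 2, with $K=\Delta-\Omega$, gives

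$$
F_0(G)-F_0(\Phi)\ge c\|G_0^\top\Phi\|^2 .
\tag{B.2}
$$

Write $f(A,E)$ for $F_E$ at the subspace with coordinate $A$. It is obtained by substituting $\Phi+\Phi_0A$ for $G$ and subtracting $2\log|I+A^\top A|$. It involves only matrix products, the inverse of a well-conditioned matrix, and log determinants of well-conditioned $q\times q$ matrices. For $\|A\|_F\le1$ and small $\|E\|$, its first three derivatives are therefore bounded independently of $p$, in the norms $\|A\|_F$ and $\|E\|$.

Direct expansion gives

$$
\tfrac12\nabla_Af(A,E)=\mathcal M(A)+E^{(1)}_{01}\Omega^{-1}-\Delta_0^{-1}E^{(2)}_{01}+O(\|A\|_F^2+\|E\|^2).
$$

Letting $A\to0$ in (B.2) shows that $\mathcal M\succeq cI$. The upper bound on $\mathcal M$ is immediate. Thus $f(\cdot,E)$ is uniformly strongly convex on a fixed ball around zero when $\rho_0$ is small.

Since $|F_E-F_0|\le C\|E\|$, inequality (B.2) places every global minimizer inside that ball. This proves uniqueness. The implicit function theorem gives $D\mathcal A=-f_{AA}^{-1}f_{AE}$, which is bounded and Lipschitz in $E$. The bound on $\mathcal R$ follows. Finally, conjugation by $\operatorname{diag}(I_q,-I_{p-q})$ reverses the off-diagonal blocks and sends $A$ to $-A$. ∎

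In particular, the eigenvalues of $M_*$ lie in $[c,C]$.

### B.2 Properties of the synthetic responses

Condition on the assignment and on the data in fold $0$. It suffices to prove our assertions along every deterministic sequence of outcomes for which the conclusions of Lemma 3 hold.

Pass to a subsequence on which the matrices $O=O_n$ converge, and replace $\Phi$ by $\Phi O_n$. This multiplies $\widehat A$ and $B$ on the right by $O_n$, and conjugates $\Pi$, $J$, and $\bar\Delta$ by the limiting rotation. The assertions are unchanged. We may thus treat $\widetilde G$ as nonrandom, with $\|\widetilde G-\Phi\|\le C\delta$. Put

$$
R=\widetilde G^\top\Phi,\qquad \widetilde A=\Phi_0^\top\widetilde G .
$$

Fix fold $s\in\{1,2\}$. Until the folds are combined, write $N$ for $N_s$; this changes no order of magnitude.

Let $V=\Xi\Delta_0^{1/2}$, and let $\Upsilon$ be an orthonormal basis of $\operatorname{span}(\Delta_0^{1/2}\widetilde A)$. Put

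$$
\xi=\Xi\Upsilon,\qquad \Xi_\perp=\Xi(I-\Upsilon\Upsilon^\top),\qquad \Lambda=\Upsilon^\top\Delta_0^{1/2}\widetilde A .
$$

Then $Z$, $\xi$, and $\Xi_\perp$ are independent, $\xi$ has at most $q$ columns, and

$$
\widetilde U=UR^\top+\xi\Lambda,\qquad \|R-I\|+\|\Lambda\|\le C\delta .
$$

In particular, $T$ is measurable with respect to $\mathcal F=\sigma(Z,\xi)$.

Let $T^\circ$ and $\mathcal H^\circ$ be computed from $U$ in place of $\widetilde U$, so that they depend only on $Z$. Put

$$
W=(I-\mathcal H)U,\qquad W^\circ=(I-\mathcal H^\circ)U .
$$

**Lemma 5.**

*(a) Both $U^\top W^\circ/N$ and $W^{\circ\top}W^\circ/N$ converge in probability to $J^{-1}$.*

*(b) We have $\|\xi^\top T\|=O_p(k^C\sqrt N)$ and $\|W-W^\circ\|+\|\xi^\top(W-W^\circ)\|=o_p(\sqrt N)$.*

*Proof.* On blocks of size less than $2k$, every feature and its first two derivatives are bounded by $Ck$. This is clear for (3.4). For (3.3), observe that $Z(Z^\top Z+I)^{-1}$ is a block of the inverse of

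$$
\begin{pmatrix}I&-Z\\ Z^\top&I\end{pmatrix},
$$

and that this inverse has norm at most one. The singular value decomposition also gives

$$
\|(T^\top T+k^{-1}NI)^{-1}T^\top\|\le\sqrt{k/N},\qquad \|(I-\mathcal H)T\|\le\sqrt{N/k},
\tag{B.3}
$$

and likewise for $T^\circ$.

*Part (a).* Fix a small $\epsilon>0$ and an integer $m_0$, to be chosen large. Define an $N\times q$ matrix $\Psi$ block by block:

- If $m_b>m_0$, let $\Psi_b=Z_b\Gamma_b^{-1}\iota$.
- If $m_b=m\le m_0$, let $\Psi_b$ be the score (3.1) at $Z_b$, with $\Pi_m$ replaced by the empirical law of the covariances of the size-$m$ blocks in this fold.

In both cases $\|\Psi_b\|_F\le\kappa\|Z_b\|_F$. Apply integration by parts to each large block, and to the sum of the densities of the blocks of each small size. For every feature, this gives the exact identities

$$
\sum_b\mathbb E\{\Psi_b^\top\phi(Z_b)\}=\sum_b\mathbb E\operatorname{div}\phi(Z_b),\qquad \mathbb E(\Psi^\top U)=NI .
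$$

The blocks are independent, so Chebyshev's inequality and (B.3) yield

$$
\Psi^\top U=NI+O_p(k^C\sqrt N),\qquad
\|\Psi^\top T^\circ\|=O_p(k^C\sqrt N),\qquad
\|\mathcal H^\circ\Psi\|=o_p(\sqrt N).
\tag{B.4}
$$

For $m\le m_0$ with $\pi_m>0$, the empirical mixing law converges to $\Pi_m$. Its density and score converge pointwise, with a common Gaussian bound on the densities. Sizes $m\le m_0$ with $\pi_m=0$ contribute $o(N)$ rows. Hence

$$
\Psi^\top\Psi/N\xrightarrow{p}J^{(m_0)}:=\sum_{m\le m_0}\pi_mJ_m+\int_{m>m_0}\iota^\top\Gamma^{-1}\iota\,d\Pi .
\tag{B.5}
$$

Moreover, $\|J^{(m_0)}-J\|\le\kappa\,\Pi(m_0<m<\infty)\to0$ as $m_0\to\infty$.

We next approximate $\Psi$ by features. Let $f_0(Z)=mZ(Z^\top Z+I)^{-1}\iota$. If $Z$ has $m$ independent $N(0,\Gamma)$ rows and $S=Z^\top Z/m$, then

$$
m^{-1}\|f_0(Z)-Z\Gamma^{-1}\iota\|_F^2\le\operatorname{tr}(S)\,\|(S+I/m)^{-1}-\Gamma^{-1}\|^2 .
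$$

On $\{\|S-\Gamma\|\le1/(2\kappa)\}$, the right side is at most $C(\|S-\Gamma\|+1/m)^2$. The complement has probability at most $Ce^{-cm}$, and there the right side is at most $Cm^2\operatorname{tr}S$. Its mean is therefore at most $C/m$, uniformly on $\Theta$. Choose $m_0$ so that $C/m_0\le\epsilon^2$ and $\|J^{(m_0)}-J\|\le\epsilon$.

For each $m\le m_0$ with $\pi_m>0$, the family (3.4) has dense span in $L^2(g_m;\mathbb R^m)$. Indeed, if $h$ is orthogonal to it, the Fourier transform of $hg_m$ vanishes at all rational points, and hence everywhere. We can therefore approximate $\psi_m-f_0$ within $\epsilon$ in $L^2(g_m)$ by a finite linear combination.

Adding these combinations to $f_0$ gives a fixed $q$-column linear combination of features, all of which are in use for large $n$. Let $\mathbf f$ be the $N\times q$ matrix of its stacked values. The preceding bounds, the convergence of the mixing laws, and Chebyshev's inequality give

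$$
\|\mathbf f-\Psi\|_F/\sqrt N\le C\epsilon+o_p(1).
$$

The same combination of the columns of $T^\circ$ has the form $\mathbf f-UD$, where $D$ is $q\times q$. Multiplying by $\Psi^\top/N$ and using (B.4) and (B.5) shows that $\|D-J\|\le C\epsilon+o_p(1)$. Since the coefficients of the combination are fixed, (B.3) gives $\|(I-\mathcal H^\circ)(\mathbf f-UD)\|=o(\sqrt N)$. Together with (B.4), this yields

$$
\|W^\circ-\Psi J^{-1}\|/\sqrt N\le C\epsilon+o_p(1).
$$

Part (a) follows from (B.4) and (B.5), since $\epsilon$ is arbitrary.

*Part (b).* We have $\|\widetilde U-U\|_F=O_p(\delta\sqrt N)$. The derivative bounds give

$$
\|T\|+\|T^\circ\|=O_p(k^C\sqrt N),\qquad \|T-T^\circ\|=O_p(\delta k^C\sqrt N).
$$

For one feature, let $\phi^\circ,d^\circ$ be the versions of $\widetilde\phi,\widetilde d$ in (3.5) computed from $Z$. Then

$$
\xi^\top(T_\phi-T_\phi^\circ)
=\{\xi^\top(\widetilde\phi-\phi^\circ)-N\Lambda\widetilde d\}
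-\{\xi^\top(\widetilde U-U)-N\Lambda\}\widetilde d
-\xi^\top U(\widetilde d-d^\circ).
$$

The first brace is a sum of independent block terms. Each has mean zero, by Gaussian integration by parts in $\xi$, and second moment at most $C\delta^2k^C$. The second brace equals

$$
\xi^\top U(R^\top-I)+(\xi^\top\xi-NI)\Lambda=O_p(\delta\sqrt N).
$$

Also $\|\widetilde d\|\le Ck^C$, $\widetilde d-d^\circ=O_p(\delta k^C)$, and $\xi^\top U=O_p(\sqrt N)$. These bounds hold uniformly over the $q+k$ features, so

$$
\|\xi^\top(T-T^\circ)\|=O_p(\delta k^C\sqrt N).
$$

Since $\xi$ is independent of $T^\circ$, we have $\|\xi^\top T^\circ\|=O_p(k^C\sqrt N)$. This proves the first claim.

Finally, write $W=U-T\theta$ with $\theta=(T^\top T+k^{-1}NI)^{-1}T^\top U$, and define $\theta^\circ$ likewise. The resolvent identity gives $\|\theta\|=O_p(k^C)$ and $\|\theta-\theta^\circ\|=O_p(\delta k^C)$. The remaining claims follow from

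$$
W^\circ-W=(T-T^\circ)\theta+T^\circ(\theta-\theta^\circ).\qquad∎
$$

### B.3 Completion of the proof

Apply Lemma 4 with the $\mathcal F$-measurable matrices $\Delta=U^\top U/N$ and $\Omega=U^\top(I-\mathcal H)U/N$. They satisfy $\Omega\preceq\Delta$ and converge in probability to $\bar\Delta$ and $J^{-1}$. We work on the event that they meet the conditions of that lemma.

Objective (3.6) is $F_E$, where the upper left blocks of $E$ are zero and

$$
\begin{aligned}
E^{(1)}_{01}&=V^\top W/N, & E^{(1)}_{00}&=V^\top(I-\mathcal H)V/N-\Delta_0,\\
E^{(2)}_{01}&=V^\top U/N, & E^{(2)}_{00}&=V^\top V/N-\Delta_0 .
\end{aligned}
$$

**The remainder.** A quadratic bound on $\mathcal R(E)$ is insufficient when $p$ is larger than $\sqrt N$. We use a reflection symmetry instead.

Let $P_\xi$ project onto $\operatorname{span}(\xi)\subset\mathbb R^N$, and let $Q_\xi=I-P_\xi$. Define $E'$ by replacing $U,W,\mathcal H$ in the last display with $Q_\xi U,\ Q_\xi W,\ Q_\xi\mathcal HQ_\xi$.

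Lemma 5, (B.3), and the independence of $\xi$ and $(U,W^\circ)$ give

$$
\|P_\xi U\|+\|P_\xi W\|=O_p(1),\qquad \|P_\xi\mathcal H\|=O_p(k^C/\sqrt N).
$$

Hence $\|E-E'\|=O_p(k^C/\sqrt N)$, and the off-diagonal blocks differ by only $O_p(N^{-1/2})$.

Since $Q_\xi V=Q_\xi\Xi_\perp\Delta_0^{1/2}$,

$$
\mathbb E\bigl(\|V^\top Q_\xi U\|_F^2+\|V^\top Q_\xi W\|_F^2\mid\mathcal F\bigr)\le CpN,\qquad
\mathbb E\{\operatorname{tr}(V^\top Q_\xi\mathcal HQ_\xi V)\mid\mathcal F\}\le Cpk .
$$

With (F1), this gives $\|E'\|=O_p(\sqrt\gamma+k\gamma)=O_p(\sqrt\gamma)$.

Set $\rho=\gamma^{1/4}$. With probability tending to one, $E$ and $E'$ both have norm at most $\rho$. Lemma 4 then gives

$$
\|\mathcal R(E)-\mathcal R(E')\|_F=O_p(\rho k^C/\sqrt N)=o_p(N^{-1/2}).
\tag{B.6}
$$

Let $\widehat A_s$ be the coordinate of $\operatorname{span}(\widehat G_s)$. By (B.1) and the preceding bounds, $\|\widehat A_s\|=O_p(\sqrt\gamma)$.

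Now condition on $\mathcal F$. Let $\mathcal S$ be the set of values of $\Xi_\perp$ for which $\|E'\|\le\rho$ and $\|V\|\le2\sqrt{\kappa N}$. Then $\Pr(\Xi_\perp\in\mathcal S)\to1$. On $\mathcal S$, the map $\Xi_\perp\mapsto E'$ is $C/\sqrt N$-Lipschitz from the Frobenius norm to the operator norm. Therefore

$$
h(\Xi_\perp)=\langle B,\mathcal R(E')\rangle
$$

is $C\rho/\sqrt N$-Lipschitz on $\mathcal S$.

The reflection $\mathcal O=P_\xi-Q_\xi$ preserves the conditional law of $\Xi_\perp$ and fixes $\xi$. Replacing $\Xi_\perp$ by $\mathcal O\Xi_\perp$ thus replaces $V$ by $\mathcal OV$. This preserves the diagonal blocks of $E'$ and reverses its off-diagonal blocks. Hence $\mathcal S$ is invariant, and $h(\mathcal O\Xi_\perp)=-h(\Xi_\perp)$ by Lemma 4.

Extend $h$ to a function $\bar h$ on the whole space with the same Lipschitz constant. The function $\{\bar h(\Xi_\perp)-\bar h(\mathcal O\Xi_\perp)\}/2$ agrees with $h$ on $\mathcal S$ and has conditional mean zero. By (F3), its conditional variance is at most $C\rho^2/N$. With (B.6), we conclude that

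$$
\langle B,\mathcal R(E)\rangle=o_p(N^{-1/2}).
$$

**The linear term.** Take the inner product of $B$ with the linear term of (B.1), and replace $(\mathcal M,\Omega,W)$ by $(\mathcal M_*,J^{-1},W^\circ)$. The change is $N^{-1}\langle V,K\rangle$ for an $\mathcal F$-measurable matrix $K$. Lemma 5 and $\|\xi^\top U\|+\|\xi^\top W^\circ\|=O_p(\sqrt N)$ show that

$$
\|K\|_F+\|\xi^\top K\|_F=o_p(\sqrt N).
$$

Split $V=(\xi\Upsilon^\top+\Xi_\perp)\Delta_0^{1/2}$. The first part contributes $o_p(N^{-1/2})$ by the bound on $\xi^\top K$. The second part is conditionally centered normal with variance $o_p(N^{-1})$.

Restoring the fold index, we have shown, for every nonrandom $B$ with bounded Frobenius norm,

$$
\langle B,\widehat A_s\rangle=N_s^{-1}\bigl\langle H,\ \Delta_0^{-1}V_s^\top U_s-V_s^\top W_s^\circ J\bigr\rangle+o_p(N^{-1/2}),\qquad H=\mathcal M_*^{-1}B .
\tag{B.7}
$$

Given all the matrices $Z$, the leading terms for $s=1,2$ are independent and exactly centered normal. The conditional variance, multiplied by $N_s$, is

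$$
N_s^{-1}\operatorname{tr}\bigl\{H^\top\Delta_0^{-1}H\,U_s^\top U_s+H^\top\Delta_0H\,JW_s^{\circ\top}W_s^\circ J-2H^\top H\,JW_s^{\circ\top}U_s\bigr\}.
$$

By Lemma 5(a), this equals $\langle H,\mathcal M_*H\rangle+o_p(1)=\sigma^2(B)+o_p(1)$.

**Combining the folds.** The matrix $\widetilde A$ is nonrandom, has $q$ columns, and tends to zero. Applying (B.7) entry by entry gives

$$
\|\widetilde A^\top\widehat A_s\|+\|\widetilde A^\top\Delta_0\widehat A_s\|=o_p(N^{-1/2}).
\tag{B.8}
$$

Consequently,

$$
\bar G_sR=(\Phi+\Phi_0\widehat A_s)(R+\widetilde A^\top\widehat A_s)^{-1}R=(\Phi+\Phi_0\widehat A_s)\{I+o_p(N^{-1/2})\}.
\tag{B.9}
$$

Thus $\|\widehat A-(\widehat A_1+\widehat A_2)/2\|_F=o_p(N^{-1/2})$. The rate follows, and (3.8) follows from (B.7) because $N_s/N\to1/2$. ∎

## C Proof of Theorem 2

The fraction of group $\ell$ assigned to fold $0$ has mean $\sqrt\gamma\to0$. Along a subsequence with bounded $m_\ell$, no row is lost with probability tending to one. Along a subsequence with $m_\ell\to\infty$, deleting these rows changes $\widehat\eta_{\ell,\mathrm{or}}$ by $o_p(m_\ell^{-1/2})$. We may therefore compute the oracle from the remaining $m$ rows, with $m\ge q$ and $m/m_\ell\to1$.

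Condition as in Appendix B.2. All data matrices now refer to these rows, and we omit the index $\ell$.

The rows in fold $s$ are independent of $\widehat A_{3-s}$. Given that matrix, each summand of $\widetilde U_s^\top V_s\widehat A_{3-s}$ has mean $\widetilde A^\top\Delta_0\widehat A_{3-s}$ and second moment at most $C\|\widehat A_{3-s}\|^2$. By (B.8),

$$
\widetilde U_s^\top V_s\widehat A_{3-s}=o_p(m/\sqrt N)+o_p(\sqrt m)=o_p(\sqrt m).
$$

With (B.9), this gives $\widetilde U^\top\widehat UR=\widetilde U^\top U+o_p(\sqrt m)$.

Since $\|\widetilde U-U\|_F=o_p(\sqrt m)$ and $\varepsilon$ is independent of $X$,

$$
\widetilde U^\top U=U^\top U+o_p(m),\qquad \widetilde U^\top\varepsilon=U^\top\varepsilon+o_p(\sqrt m).
$$

Also, $(U^\top U/m)^{-1}=O_p(1)$ because $m\ge q$, and $\Phi^\top\bar GR=I+o_p(N^{-1/2})$. Substituting $Y=U\eta+\varepsilon$ into

$$
\widehat\beta^\top=\bar GR\,(\widetilde U^\top\widehat UR)^{-1}\widetilde U^\top Y
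$$

gives

$$
\Phi^\top\widehat\beta^\top=\eta+(U^\top U)^{-1}U^\top\varepsilon+o_p(m^{-1/2}).
$$

This is the first assertion of (3.9). The second holds because the columns of $\widehat\beta^\top$ lie in $\widehat{\mathcal E}$.

The oracle is a function of the matrices $Z$, so the conditional normality in (B.7) proves asymptotic independence.

If $m_\ell\to\infty$, then $\sqrt{m_\ell}\operatorname{vec}\{(\widehat\eta_{\ell,\mathrm{or}}-\eta_\ell)^\top\}$, standardized by the covariance $\Delta_\ell^{-1}\otimes\Sigma_\ell$, is asymptotically standard normal. By (3.9) and Theorem 1,

$$
a^\top\operatorname{vec}(\widehat\beta_\ell\Phi_0\Phi_0^\top)=a^\top(\Phi_0\otimes\eta_\ell^\top)\operatorname{vec}(\widehat A^\top)+o_p(N^{-1/2}).
$$

Adding the two asymptotically independent components gives (3.10). ∎

## D Proof of Theorem 3

**Lower bound in (a).** We use the following form of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that the log likelihood ratios of experiments indexed by $h\in\mathbb R$ are $hS_n-h^2\mathcal I/2+o_p(1)$ under $h=0$, with $S_n\xrightarrow{d}N(0,\mathcal I)$ and $\mathcal I>0$. Then any statistics $\tau_n$ satisfy

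$$
\sup_{\mathcal T\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal T}\ \mathbb E_hw(\tau_n-h)\ge\mathbb E\,w(\zeta/\sqrt{\mathcal I}).
$$

Put

$$
H=\mathcal M_*^{-1}B/\sigma(B),\qquad K=\Phi_0H\Phi^\top-\Phi H^\top\Phi_0^\top ,
$$

and consider the frames $(\Phi_t,\Phi_{0,t})=e^{tK}(\Phi,\Phi_0)$. They are within $C|t|$ of $(\Phi,\Phi_0)$ in Frobenius norm, and their envelopes have coordinate $tH+O(t^2)$. At $t=h/\sqrt N$, therefore,

$$
\sqrt N\langle B,A'\rangle/\sigma(B)=h+o(1).
$$

Fix $m_0$. For each $m\le m_0$ with $\pi_m>0$, draw the $\Gamma_\ell$ of the groups with $m_\ell=m$ independently from $\Pi_m$. Leave the other $\Gamma_\ell$ unchanged. The resulting design measure converges to $\Pi$ in probability.

Given these draws, let $\Sigma_{\ell,t}\preceq\kappa I$ be the covariance of $(X,Y)$ in group $\ell$. Draw the group mean from $N\{0,(\kappa I-\Sigma_{\ell,t})/n_\ell\}$. The sample mean is then $N(0,\kappa I/n_\ell)$, independently of the contrasts, and carries no information about $t$.

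Since $w$ is bounded, the supremum risk over $\mathcal N_n(\bar h,\epsilon)$ is at least the risk in this mixed experiment minus $o(1)$, for every $\epsilon>0$ and every fixed $h$ with $|h|\le c\bar h$.

The independent units of the mixed experiment are the randomized groups and the single rows of the other groups. Up to a constant, a unit has log likelihood

$$
l(t)=\log g(X\Phi_t,Y)-\tfrac12\operatorname{tr}(X\Phi_{0,t}\Delta_0^{-1}\Phi_{0,t}^\top X^\top),
$$

where $g$ is $g_m$ or a normal density. With $\psi=-\nabla_U\log g$,

$$
l'(0)=\langle H,\ \Delta_0^{-1}V^\top U-V^\top\psi\rangle .
$$

Because $\Theta$ is compact, the first three derivatives of $\log g$ grow at most polynomially. Let $P_K$ project onto the range of $K$, which has dimension at most $2q$. Then $e^{tK}-I=P_K(e^{tK}-I)P_K$. Hence the first three derivatives of $l$ are bounded, for $|t|\le1$, by a polynomial in

$$
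\|Z\|_F,\qquad \|XP_K\|_F,\qquad \|V\Delta_0^{-1}\Phi_0^\top P_K\|_F .
$$

For fixed $m_0$, all moments of these quantities are bounded independently of $p$.

Differentiating the integral of the density gives $\mathbb El'(0)=0$ and $\mathbb El''(0)=-\mathbb El'(0)^2$. Summing over the units, with $J^{(m_0)}$ as in (B.5),

$$
N^{-1}\sum\mathbb El'(0)^2=1+\langle H,\ \Delta_0H(J^{(m_0)}-J)\rangle+o(1).
$$

Every subsequence has a further subsequence on which this converges to some $\mathcal I\in[1,\,1+C\|J^{(m_0)}-J\|]$. Taylor's formula, the law of large numbers, and Lyapunov's theorem give the required likelihood expansion along it. Apply the minimax theorem, and then let $m_0\to\infty$.

**Attainment in (a).** Fix $\bar h$, and take any sequence of models in $\mathcal N_n(\bar h,\epsilon_n)$ with $\epsilon_n\to0$. Theorem 1 applies to this sequence with the same $M_*$.

Write its frame as $(\Phi,\Phi_0)O$, and let $\widehat A'$ be the coordinate of $\widehat{\mathcal E}$ in that frame. Since $\|O-I\|_F\le\bar h/\sqrt N$ and $\|\widehat A'\|=o_p(1)$,

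$$
\widehat A=(O_{01}+O_{00}\widehat A')(O_{11}+O_{10}\widehat A')^{-1}=A'+\widehat A'+o_p(N^{-1/2}).
$$

The risk therefore converges to $\mathbb Ew(\zeta)$ along every such sequence, which proves equality.

**Part (b).** The unit ball of $\mathbb R^{p-q}$ contains at least $\max(4,2^{p-q})$ points at mutual distance at least $1/2$. For each such point $v$ and for $\tau\le1$, rotate a reference frame in one plane so that its envelope has coordinate $\tau ve_1^\top$. Keep all other parameters fixed.

The projections onto these envelopes are at least $c\tau$ apart. The covariances of an observation differ by at most $C\tau$ in Frobenius norm. By (A1) and $n\le2N$, the Kullback–Leibler divergences between the laws of the full sample are at most $CN\tau^2$.

Fano's inequality bounds the largest probability of misidentifying $v$ from below by

$$
\frac12-\frac{CN\tau^2}{p-q}.
$$

Take $\tau^2=c\min\{1,(p-q)/N\}$ with $c$ small, and use $p-q\ge p/(q+1)$. An estimator within less than half the separation would identify $v$, so the claim follows. ∎

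## E Proof of Corollary 1

The identity follows from the definitions, and the inequality from (A.1).

Equality in (A.1) means that, for each finite $m$ with $\pi_m>0$ and $\Pi_m$-almost every $\Gamma$, the map $Z\mapsto Z\Gamma^{-1}\iota$ agrees with $\psi_m$ almost everywhere. This holds exactly when $\Gamma^{-1}\iota$ is almost surely constant.

Next,

$$
\frac LN=\int m^{-1}d\Pi_n\to\sum_{m<\infty}\frac{\pi_m}{m}.
$$

Thus $L=o(n)$ if and only if $\pi_m=0$ for every finite $m$.

Otherwise, choose a finite $m$ with $\pi_m>0$. Alternate $\Gamma_\ell=I$ and $\Gamma_\ell=\kappa I$ among the groups with $m_\ell=m$, and put $\Gamma_\ell=I$ elsewhere. Then (A1)–(A3) hold and $J\ne J_0$. The positive semidefinite matrix

$$
M_*^{-1}-M^{-1}=M_*^{-1}(M-M_*)M^{-1}
$$

has norm bounded away from zero. Apply Theorem 3(a) with $\operatorname{vec}(B^\top)$ equal to a leading eigenvector of this matrix. ∎

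## F Proof of Proposition 1

Conditions (A1), (A2), and (A4) are immediate, and (A3) holds because $\eta_\ell\ne0$.

The small groups supply $3n/8$ contrasts, and the large group supplies $n/2-1$. In the basis $(\Phi,\Phi_0)$,

$$
\sum_\ell f_\ell S_{X,\ell}\xrightarrow{p}\frac38\operatorname{diag}\Bigl(8,\frac{52}7\Bigr)+\frac12\operatorname{diag}\Bigl(7,\frac{52}7\Bigr)=\frac{13}2I_2 .
$$

The second term of (2.2) therefore converges uniformly to a constant.

The conditional covariance of $X$ given $Y$ is $\operatorname{diag}(\omega_j,\Delta_0)$, where $\omega_1^{-1}=1/8+1/2500$ in the small groups and $\omega_2^{-1}=1/7+1/2500$ in the large group.

In a small group, $4S_{X|Y,\ell}$ is a nonsingular $2\times2$ Wishart matrix with two degrees of freedom, so the logarithms of its eigenvalues are integrable. For a unit vector $G$, the variable $4G^\top S_{X|Y,\ell}G$ is $G^\top\operatorname{diag}(\omega_1,\Delta_0)G$ times a $\chi^2_2$ variable. By the uniform law of large numbers, (2.2) converges uniformly in probability to a constant plus

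$$
h(x)=\frac12\sum_{j=1}^2\log\{\omega_j+(\Delta_0-\omega_j)x\},\qquad x=(\Phi_0^\top G)^2\in[0,1].
$$

The function $h$ is concave, and

$$
h'(0)=\frac{52}7\Bigl(\frac{15}{112}+\frac1{2500}\Bigr)-1=-\frac1{196}+\frac{13}{4375}<0 .
$$

Hence $h$ is strictly decreasing. Its unique minimizer is $x=1$, which corresponds to $\mathcal E^\perp$. Uniform convergence completes the proof. ∎
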